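# Design-Based Supervised Learning with Fallible Adjudicators: A Sharp Threshold for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially adjudicated design-based supervised learning (PA-DSL) gives root-$N$ inference from noisy machine and human labels, provided that every adjudicated label is correct. We remove this requirement. Adjudicators are drawn at random from a pool, the target label is the verdict of the whole pool, and error rates may depend arbitrarily on unobserved item difficulty. With at most $r$ rounds of votes per item, we construct an exactly unbiased label that preserves the design validity, asymptotic normality and sandwich variance of PA-DSL at bounded expected cost per item. If a fraction $O(h^\alpha)$ of items lie within $h$ of a tie, root-$N$ inference about the majority label is possible exactly when $\sum_{j=1}^r(\alpha/2)^j>1$. The critical exponents are $2,\ \sqrt5-1,\ 1.087,\dots$, and an integral test settles the boundary. We also find the minimax rate for prevalence for every $\alpha$ and $r$, with constants that do not depend on $r$.

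## 1 Introduction

Regressions on automatically coded data inherit the errors of the classifier. Design-based supervised learning (DSL) and prediction-powered inference remove this bias with a probability sample of trusted labels (Egami et al., 2023; Angelopoulos et al., 2023), building on the augmented weighting of Robins et al. (1994). Chew and Williams (2026) allow the audit labels to be noisy as well. Their PA-DSL estimator sends a random part of the audit to an adjudicator, and their Proposition 1 establishes design validity and asymptotic normality.

That proposition assumes that the adjudicator returns the target label. In their sensitivity experiment, a 5% adjudication error rate lowers coverage to 0.784, and they leave imperfect adjudication open. The multiwave theory of Kluger and Bates (2026) also needs exact measurements. Egami and Shin (2026) dispense with gold labels by extending the latent class approach of Dawid and Skene (1979). They require errors to be independent given the true label and observed features, which fails when unobserved difficulty affects all annotators.

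Another remedy is to collect more opinions on disputed items. The closest results concern estimating the probability that a conditional mean exceeds a threshold. Under a bounded density at the threshold, Giles and Haji-Ali (2019) attain error $\delta$ with $O(\delta^{-2}\log^2\delta)$ samples. Their method repeatedly doubles the sample on an item, so its number of rounds grows with the accuracy. Lee and Valiant (2021) find the optimal adaptive cost when all items are separated from a tie by a known gap. The preprint arXiv:2612.48663 treats margin classes with a fixed number of answers per item, and arXiv:2612.50848 compares adaptive with preassigned replication for convex functionals. These works do not determine what can be done with two or three rounds, which is what a review pipeline typically permits.

This paper answers that question. The construction combines multilevel differences, as in Giles and Haji-Ali (2019), with the random level of McLeish (2011) and Rhee and Glynn (2015). Its panel sizes, and one pigeonhole step in the lower bound, are modeled on batched bandits (Perchet et al., 2016; Gao et al., 2019).

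**Contributions.** First, Proposition 1 proves the conclusions of the PA-DSL theorem without a correct adjudicator, and contains that theorem as a special case. Second, Proposition 2 shows that its integral condition is necessary for every finite number of rounds, even for designs that adapt freely across items. Third, Proposition 3 gives matching upper and lower rates, uniformly in the number of rounds. The main technical step is Lemma 4, which bounds the information in $r$ rounds at all difficulty levels at once.

## 2 Setup: Fallible Adjudication and Target Estimand

**Observed data.** There are $N$ i.i.d. units. For each we observe $B=(Q,X)$, where $Q$ is a surrogate score and $X$ is a covariate vector with an intercept. If the audit indicator $R$ equals one, we observe a larger vector $Z$ containing $B$ and the coder labels. If the adjudication indicator $V$ also equals one, we may request votes from adjudicators.

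A vote falls in one of $J\ge2$ categories. The unit has a latent probability vector $\theta$, the distribution of the vote of a randomly drawn adjudicator. A *panel* is a batch of votes whose size is fixed before any of them is seen. An *$r$-round* design uses at most $r$ panels on each unit.

**Target estimand.** A *protocol* is a measurable map $\phi$ from probability vectors to $\{0,1\}$, and the target label is $Y^\star=\phi(\theta)$. Examples are the majority verdict, a supermajority, and the event that the median rating exceeds a cutoff. As in PA-DSL, $\beta_0$ solves
$$
\mathbb E\big[X\{Y^\star-\operatorname{expit}(X^\top\beta_0)\}\big]=0 .
$$
We write $\psi=\mathbb EY^\star$ for the prevalence. The *margin* of a unit is
$$
D=D(\theta)=1\wedge\inf\{\|\theta'-\theta\|_1:\phi(\theta')\ne\phi(\theta)\}.
$$
For the majority of two categories, $D=|\theta_1-\theta_2|$, and a single adjudicator is wrong with probability $(1-D)/2$.

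**Identifying assumptions.** Let $\alpha_r$ be the positive solution of
$$
\frac{\alpha}{2}+\Big(\frac{\alpha}{2}\Big)^2+\dots+\Big(\frac{\alpha}{2}\Big)^r=1. \tag{1}
$$
These numbers decrease from $\alpha_1=2$ to $\alpha_\infty=1$. A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(1)=1$ and $\omega(h)/h$ is nonincreasing. In particular, $\omega(h)\ge h$.

**Assumption 1 (Known sampling design).** $\mathbb P(R=1\mid Z,\theta)=\pi(B)$ and $\mathbb P(V=1\mid R=1,Z,\theta)=\rho(Z)$, where $\pi$ and $\rho$ are known and bounded away from zero.

Here $Z$ is regarded as defined on all units. If one assumes only $R\perp\theta\mid B$, the unobserved coder labels can be filled in from their law given $(B,\theta,R=1)$, so this convention loses nothing.

**Assumption 2 (Randomly drawn adjudicators).** Given $(Z,\theta,R,V)$, the votes on a unit are i.i.d. with distribution $\theta$. Units, together with their votes, are independent.

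This holds by design when adjudicators are drawn independently, with replacement, and work separately. They may differ in skill and may share biases.

**Assumption 3 (Frequency of near ties).** For a modulus $\omega$ and some $L<\infty$,
$$
\mathbb E\big[\|X\|^2\,\mathbf 1\{D\le h\}\big]\le L\{h\,\omega(h)\}^{\alpha_r},\qquad 0<h\le1 .
$$

The margin is unobserved and may be arbitrarily small. Its dependence on $Y^\star$ and $Z$ is otherwise unrestricted. The deciding condition is
$$
\int_0^1\frac{\omega(h)}{h}\,dh<\infty. \tag{2}
$$
A default choice is $\omega(h)=\{1+\tfrac12\log(1/h)\}^{-2}$. It satisfies (2) and covers every bound of order $h^\alpha$ with $\alpha>\alpha_r$, so the analyst need not know $\alpha$ or $L$.

## 3 Estimator: Multi-Round Adjudicated DSL

The verdict of a fixed panel is generally biased for $Y^\star$. We start from one vote and add a rarely evaluated correction for its bias. The correction needs a large panel, so the earlier rounds screen out units that are unlikely to contribute to it.

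**Step 1 — An unbiased adjudicated label.** Fix a finite $r$ and a budget parameter $\varepsilon\in(0,2/5]$. Put $a=\alpha_r/2$ and $s_j=a+\dots+a^j$, so that $s_r=1$. For $k\ge1$ and $1\le j\le r$, define
$$
w_k=\omega(2^{-k/20}),\qquad q_k=\varepsilon\,2^{-ka}w_k^{2a-1},\qquad n_{k,j}=\big\lceil w_k^2\,(2^k/w_k^2)^{s_j}\big\rceil . \tag{3}
$$
Then $n_{k,j}\le n_{k,r}=2^k$. Also $\sum_kq_k<1$, because $a>1/2$.

> **Algorithm 1: label for one adjudicated unit.**
>
> 1. Draw level $k\ge1$ with probability $q_k$, and level $0$ with the remaining probability.
> 2. Request one vote, and let $A$ be $\phi$ of its empirical distribution. At level $0$, return $\widehat A=A$. At other levels, request this vote together with the first panel below.
> 3. For $j=1,\dots,r-1$, request $n_{k,j}$ fresh votes and compute the margin $\widehat D_j$ of their empirical distribution. Continue with probability $p_j=(1+n_{k,j}\widehat D_j^2)^{-1}$. Otherwise return $\widehat A=A$.
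> 4. Request $2^k$ fresh votes. Let $\widehat\theta$ be their empirical distribution and $\widehat\theta'$ that of their first half. Return
> $$\widehat A=A+\frac{\phi(\widehat\theta)-\phi(\widehat\theta')}{q_k\,p_1\cdots p_{r-1}}.$$

**Step 2 — Audit and adjudication corrections.** For nuisance functions $\eta=(\mu,g)$, insert $\widehat A$ into the PA-DSL pseudo-outcome:
$$
\widetilde Y(\eta)=g(B)+\frac R\pi\{\mu(Z)-g(B)\}+\frac{RV}{\pi\rho}\{\widehat A-\mu(Z)\}.
$$

**Step 3 — Downstream regression.** Let $m_i(\beta,\eta)=X_i\{\widetilde Y_i(\eta)-\operatorname{expit}(X_i^\top\beta)\}$. The estimator $\widehat\beta$ solves $\sum_im_i(\beta,\widehat\eta)=0$, where each unit uses the nuisance fit for its fold.

**Why $\widetilde Y$ is design-valid.** We have
$$
\widetilde Y(\eta)-Y^\star=\Big(1-\frac R\pi\Big)(g-Y^\star)+\frac R\pi\Big(1-\frac V\rho\Big)(\mu-Y^\star)+\frac{RV}{\pi\rho}(\widehat A-Y^\star). \tag{4}
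$$
The first two terms are centered by Assumption 1. In the third, the weights in Algorithm 1 undo the choice of level and the screening. The expected differences then telescope from the verdict of one adjudicator to that of the whole pool.

**Cross-fitting.** We use a fixed number of folds, chosen independently of the data. The fits are *leakage-free* if those evaluated on a fold use only units outside it. Write $\|f\|_{2,X}^2=\mathbb E[\|X\|^2f^2]$.

**Proposition 1 (Design validity and asymptotic normality with fallible adjudicators).** *Suppose Assumptions 1–3 and condition (2) hold, and $H=\mathbb E[XX^\top\operatorname{expit}'(X^\top\beta_0)]$ is nonsingular.*

*(a) On adjudicated units, $\mathbb E[\widehat A\mid Z,\theta]=Y^\star$. For every fixed $\eta$ of finite norm, $\mathbb E\,m_i(\beta_0,\eta)=0$.*

*(b) Beyond one vote per adjudicated unit, the expected total number of votes is at most $C\varepsilon N$, where $C$ depends only on $(r,J,L,\omega)$.*

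*(c) Suppose the fits are leakage-free and converge in probability, in $\|\cdot\|_{2,X}$, to a fixed pair $\bar\eta$ of finite norm. Then $\widehat\beta$ exists with probability tending to one, and*
$$
\sqrt N(\widehat\beta-\beta_0)=H^{-1}\frac1{\sqrt N}\sum_{i=1}^Nm_i(\beta_0,\bar\eta)+o_p(1)\ \rightsquigarrow\ \mathcal N(0,H^{-1}\Omega H^{-1}),
$$
$$
\Omega=\Omega^\star+\mathbb E\Big[\frac{XX^\top}{\pi\rho}\operatorname{Var}(\widehat A\mid\theta)\Big].
$$
*Here $\Omega$ is finite, and $\Omega^\star$ is the score covariance with $Y^\star$ in place of $\widehat A$. The empirical sandwich estimator is consistent.*

*(d) The expansion and limit in (c) also hold for the shared-partition outer fit $\widehat g_{\rm sp}$ of Chew and Williams, under their stability condition*
$$
N^{-1/2}\textstyle\sum_iX_i(1-R_i/\pi_i)\{\widehat g_{\rm sp}(B_i)-\widehat g(B_i)\}=o_p(1).
$$

To recover Proposition 1 of Chew and Williams, take the majority protocol and correct adjudicators. Then $D=1$, and Assumption 3 reduces to $\mathbb E\|X\|^2<\infty$. Every correction in Algorithm 1 is zero, so $\widehat\beta$ equals the PA-DSL estimator and $\Omega=\Omega^\star$, however small $\varepsilon$ is. Allowing a misspecified limit $\bar\eta$ is standard for known designs; the new content is the removal of adjudication correctness. Appendix A gives the proof.

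## 4 Results on Optimality

We now take $J=2$ and the majority protocol, and compare against a larger class of designs. An *$r$-round strategy* has an unlimited supply of i.i.d. units and sees every $Z_i$ for free. At each step it either orders a nonempty panel on a unit that has had fewer than $r$ panels, or stops and reports an estimate. Each decision may use external randomness and all earlier votes on all units. The estimate need not be unbiased.

**Claim 1: condition (2) cannot be weakened.**

**Proposition 2 (Necessity).** *Let $r<\infty$, and let $\omega$ be a modulus for which (2) fails. Fix a law of $Z$ with $X$ bounded and $\mathbb EXX^\top$ nonsingular. Consider any sequence of $r$-round strategies, using $T_N$ votes and reporting $\widehat\beta_N$. There is a single law satisfying Assumption 3, with*
$$\mathbb P(D\le h)=\{h\omega(h)\}^{\alpha_r},$$
*under which $\mathbb ET_N=O(N)$ and $\widehat\beta_N-\beta_0=O_p(N^{-1/2})$ do not both hold.*

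Thus (2) is necessary and sufficient for root-$N$ inference at linear cost throughout the class. Knowing the distribution of the margin does not change this.

**Claim 2: the rate is determined on both sides of the threshold.** Fix $\alpha>0$ and $L\ge1$, and consider all laws with $\mathbb P(D\le h)\le Lh^\alpha$. This is the margin condition of Mammen and Tsybakov (1999), applied to the votes. Let $\mathcal R_r(T)$ be the minimax mean squared error for $\psi$ among $r$-round strategies that use at most $T$ expected votes under each such law. Put
$$
s_r=\sum_{j=1}^r(\alpha/2)^j,\qquad \nu_r=\frac{2s_r}{1+s_r}.
$$

**Proposition 3 (Minimax rate).** *For all $T\ge1$ and $r\in\{1,2,\dots,\infty\}$,*
$$
\mathcal R_r(T)\asymp\frac1T\Big(1+\int_1^{\sqrt T}y^{-\nu_r}\,dy\Big)^2, \tag{5}
$$
*with constants depending only on $(\alpha,L)$. For fixed $r$ and $T\to\infty$, the rate is $T^{-1}$ if $\alpha>\alpha_r$, $T^{-1}\log^2T$ if $\alpha=\alpha_r$, and $T^{-\nu_r}$ if $\alpha<\alpha_r$.*

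| Rounds $r$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| Threshold $\alpha_r$ | 2 | 1.236 | 1.087 | 1.038 | 1 |
| $\mathcal R_r(T)$ at $\alpha=1$ | $T^{-2/3}$ | $T^{-6/7}$ | $T^{-14/15}$ | $T^{-30/31}$ | $T^{-1}\log^2T$ |

The last entry is the rate attained by Giles and Haji-Ali (2019). Their nonadaptive rate $T^{-4/5}$ uses an additional smoothness assumption, so it does not conflict with the first entry.

**Claim 3: few rounds are needed.** For $1<\alpha<2$, the parametric rate is attainable exactly when $(\alpha/2)^{r+1}<\alpha-1$. For $\alpha\le1$, a sequence $r=r(T)$ matches the fully sequential risk up to a constant if and only if
$$
r\ \ge\ \frac{\log\log T}{\log(2/\alpha)}-O(1). \tag{6}
$$
Appendices B and C prove these claims.

## 5 Discussion

**When additional rounds help.** At the threshold, a fraction of order $n^{-a}$ of units remains unresolved after $n$ votes. A first panel of size $n_1$ can therefore be followed, at the same expected cost, by one of size $n_1^{1+a}$, then $n_1^{1+a+a^2}$, and so on. Equation (1) says that this cost just balances the variance of the last correction.

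**Design implications.** The second round gives the largest gain, lowering the threshold from $2$ to $1.236$. Escalation should be randomized and its probabilities recorded. Algorithm 1 keeps them positive even after a unanimous panel.

**Scope and limitations.** The target is the verdict of the pool, so a bias shared by most of the pool is part of the estimand. The design is meant for large pools or stochastic judges, since a small pool with fixed opinions can be polled completely. Some panels are large, although none need exceed $N^{1/\alpha_r}$ votes apart from the initial vote (Appendix A). Proposition 1 covers every protocol, whereas the lower bounds concern majority voting. Constants have not been optimized, and finite-sample coverage is not studied here.

## A Identification, Cost, and Influence Function

Constants $C$ may change from line to line.

**One level.** For later use, allow any finite list of screening panels, with sizes $n_j$ and continuation probabilities $p_j=(1+z_j\widehat D_j^2)^{-1}$, where $0<z_j\le n_j$. The final panel has size $2^k$. Let
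$$U_k=\{\phi(\widehat\theta)-\phi(\widehat\theta')\}\Big/\prod\nolimits_jp_j$$
if the final panel is reached, and $U_k=0$ otherwise. Let $f_k(\theta)$ be the expected verdict of $2^k$ votes.

**Lemma 1.** *Conditionally on $\theta$ with $D>0$:*

1. *$\mathbb EU_k=f_k-f_{k-1}$, $\ |f_k-\phi(\theta)|\le2^Je^{-2^kD^2/2}$, and $\mathbb E|U_k|\le2^{J+1}e^{-2^kD^2/4}$.*
2. *$\mathbb EU_k^2\le2^{J+1}e^{-2^kD^2/4}\prod_j(1+2z_jD^2+2Jz_j/n_j)$.*
3. *Screen $j$ is passed with probability at most $C_J\min\{1,(z_jD^2)^{-1}\}$.*

*Proof.* Generate all panels in advance, independently given $\theta$. The empirical distribution $\widehat\theta_n$ of $n$ votes satisfies
$$
\mathbb P(\|\widehat\theta_n-\theta\|_1\ge u)\le2^Je^{-nu^2/2},\qquad \mathbb E\|\widehat\theta_n-\theta\|_1^2\le J/n .
$$
The first bound is Hoeffding's inequality with a union over subsets of categories, and the second follows from Cauchy–Schwarz. A wrong verdict requires $\|\widehat\theta_n-\theta\|_1\ge D$. Given all panels, the final one is reached with probability $\prod_jp_j$. This proves part 1, and shows that
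$$\mathbb EU_k^2=\mathbb E\{\phi(\widehat\theta)-\phi(\widehat\theta')\}^2\prod\nolimits_j\mathbb E[1/p_j].$$

The function $D$ is 1-Lipschitz. At two points with the same label, it is the truncated distance to the same set. At two points with different labels, both values lie between zero and the distance between the points. Hence $\mathbb E\widehat D_j^2\le2D^2+2J/n_j$, which gives part 2. Finally,
$$\mathbb Ep_j\le \frac{4}{z_jD^2}+\mathbb P(\widehat D_j<D/2)\le\frac{4+4J}{z_jD^2}.\qquad\square$$

We also use an integration fact. If a measure $\xi$ satisfies $\xi(D\le h)\le Mh^{2a}$ for all $h>0$, with $0<a\le1$, then integration over level sets gives
$$
\int e^{-zD^2}d\xi\le Mz^{-a},\qquad \int\min\{1,(zD^2)^{-1}\}\,d\xi\le\frac{Mz^{-a}}{1-a}. \tag{7}
$$
The second bound needs $a<1$. We use it only when $r\ge2$, where $a\le\alpha_2/2<5/8$.

**Lemma 2.** *Run Algorithm 1 on a randomly drawn unit, and let $\tau$ be its number of votes. Under Assumptions 2–3, $\mathbb E[\widehat A\mid Z,\theta]=Y^\star$, and*
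$$
\mathbb E[\|X\|^2(\widehat A-A)^2]\le\frac C\varepsilon\sum_kw_k,\qquad \mathbb E\tau\le1+C\varepsilon\sum_kw_k .
$$
*The sum $\sum_kw_k$ is finite under (2).*

*Proof.* Assumption 3 gives $D>0$ almost surely. By Lemma 1, the following series converges absolutely:
$$\mathbb E[\widehat A\mid Z,\theta]=f_0+\sum_{k\ge1}(f_k-f_{k-1})=\phi(\theta).$$

Fix $k$. Put $h=2^{-k/20}$ and $y=2^k/w_k^2$, and note that $h\le w_k\le1$. The measure $d\xi=\|X\|^2\mathbf 1\{D\le h\}\,d\mathbb P$ satisfies the hypothesis of (7) with $M=Lw_k^{2a}$.

*Variance.* Here $z_j=n_{k,j}\le2^k$ and $r$ is fixed, so Lemma 1 gives $\mathbb E[U_k^2\mid\theta]\le Ce^{-2^kD^2/8}$. Splitting at $D=h$,
$$
\mathbb E[\|X\|^2e^{-2^kD^2/8}]\le Cy^{-a}+Le^{-2^{0.9k}/8}\le Cy^{-a}, \tag{8}
$$
since $y\le2^{1.1k}$. Level $k$ therefore contributes at most $Cy^{-a}/q_k=Cw_k/\varepsilon$.

*Cost.* Before rounding, every panel size is at least
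$$w_k^2y^a=w_k^{2-2a}2^{ka}\ge h2^{k/2}=h^{-9}.$$
Rounding thus costs at most a factor of two, and $n_{k,1}\le2w_k^2y^a$.

For $j<r$, write $n=n_{k,j}$. By Lemma 1, (7) and $\|X\|\ge1$, screen $j$ is passed with probability at most $C(w_k^2/n)^a+C/(nh^2)$. We have $n\ge h^{-9}$ and $9(1-a)\ge2+2a$, so $1/(nh^2)\le(h^2/n)^a\le(w_k^2/n)^a$. The probability is therefore at most $Cy^{-as_j}$. The next panel has expected cost at most
$$Cw_k^2y^{s_{j+1}-as_j}=Cw_k^2y^a.$$
Level $k$ contributes at most $Cq_kw_k^2y^a=C\varepsilon w_k$.

Finally, monotonicity of $\omega$ gives $\sum_kw_k\le(20/\log2)\int_0^1\omega(h)\,dh/h$. $\square$

**Proof of Proposition 1.** Parts (a) and (b) follow from Lemma 2 and (4). The last term of (4) is centered given $(Z,\theta,R,V)$, and the other terms are functions of these variables. This gives the formula for $\Omega$, which is finite by Lemma 2.

The remaining steps follow the cross-fitting argument of Chew and Williams. The difference
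$$
m_i(\beta_0,\widehat\eta)-m_i(\beta_0,\bar\eta)=X_i\Big[\Big(1-\frac{R_i}{\pi_i}\Big)(\widehat g-\bar g)(B_i)+\frac{R_i}{\pi_i}\Big(1-\frac{V_i}{\rho_i}\Big)(\widehat\mu-\bar\mu)(Z_i)\Big]
$$
does not involve $\widehat A_i$. Within a fold, conditionally on its training data, these differences are independent and centered, with second moment $o_p(1)$. By the conditional Chebyshev and Markov inequalities, their sum is $o_p(\sqrt N)$ and their average squared norm is $o_p(1)$.

The estimating equation is the first-order condition of a convex function with Hessian
$$\widehat H(\beta)=N^{-1}\textstyle\sum_iX_iX_i^\top\operatorname{expit}'(X_i^\top\beta).$$
Since $\mathbb E\|X\|^2<\infty$, this converges uniformly on compact sets to a continuous limit that equals $H$ at $\beta_0$. The function is thus strongly convex on a fixed ball around $\beta_0$ with probability tending to one. Its gradient at $\beta_0$ is $O_p(N^{-1/2})$, so it has a unique minimizer within $O_p(N^{-1/2})$ of $\beta_0$. Integrating the Hessian along the segment between them gives the expansion, and the central limit theorem gives normality.

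For the sandwich, we have $\widehat H(\widehat\beta)\to H$ and
$$
\frac1N\sum_i\|m_i(\widehat\beta,\widehat\eta)-m_i(\beta_0,\widehat\eta)\|^2\le\frac1N\sum_i\|X_i\|^2\min\{1,\|X_i\|^2\|\widehat\beta-\beta_0\|^2\}=o_p(1).
$$
The empirical second moment of the fitted scores therefore converges to $\Omega$. This proves (c). Under the condition in (d), the score sum changes by $o_p(\sqrt N)$ and the Hessian is unchanged. $\square$

**Capping the panel size.** Let $k_N$ be the largest $k$ with $2^k\le N^{1/\alpha_r}$, and treat higher levels as level zero. By Lemma 1 and (8), the change in each score has mean $O(N^{-1/2}w_{k_N}^{\alpha_r})=o(N^{-1/2})$. Its second moment is $O(\sum_{k>k_N}w_k)=o(1)$. Parts (b)–(d) therefore continue to hold.

## B Lower Bounds for Adaptive Designs

**A family of laws.** We treat two cases together:

- (I) $r<\infty$, $\alpha=\alpha_r$, and $\omega$ is any modulus.
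- (II) $r\le\infty$, $\alpha\le\alpha_r$, and $\omega\equiv1$.

Constants in Lemmas 3–5 depend only on $\alpha$. Define
$$
a=\frac\alpha2,\qquad c=\Big(\sum_{j=0}^{r-1}a^j\Big)^{-1},\qquad\kappa=a+c,
$$
$$
F(h)=\{h\omega(h)\}^\alpha,\qquad\lambda(h)=h^{-\kappa}\omega(h)^{1-\kappa}.
$$
Since $\alpha\le\alpha_r$, we have $1/2\le\alpha_r/2\le c\le1$. Also $1\le\kappa\le2$. For $h\le h'\le1$, the modulus properties give
$$
(h/h')^{2\alpha}\le\frac{F(h)}{F(h')}\le(h/h')^\alpha,\qquad 1\le\frac{\lambda(h)}{\lambda(h')}\le(h'/h)^3. \tag{9}
$$

Let $\mathcal E$ be the set of measurable functions $e:(0,1)\to[-\frac12,\frac12]$. Under $\mathbb P_e$, the margin $D$ has the continuous distribution function $F$, and $S=2Y^\star-1$ has $\mathbb E[S\mid D]=e(D)$. Votes, coded $\pm1$, have mean $SD$. The vector $Z$ is independent of $(S,D)$, so it can be absorbed into the external randomness.

Let $\mathcal H_n$ be the history after $n$ steps. The likelihood factors over units, so their pairs $(S,D)$ are independent given $\mathcal H_n$. Under $\mathbb P_0$, a unit with $t$ votes summing to $x$ has posterior margin distribution proportional to
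$$
(1-h^2)^{t/2}\cosh(x\operatorname{artanh}h)\,dF(h). \tag{10}
$$
Given also $D=h$, the mean of $S$ is $\tanh(x\operatorname{artanh}h)$. The prior density of $\mathbb P_e$ relative to $\mathbb P_0$ is $1+Se(D)\in[\frac12,\frac32]$. The two posteriors for any one unit are therefore within a factor of three of each other.

**Lemma 3 (Posterior bounds).** *For a unit with $t$ observed votes, and every $e\in\mathcal E$ and $h\in(0,1]$,*
$$
\mathbb P_e(D\le h\mid\mathcal H_n)\le C\big[h^2\max\{t,\omega(h)^2\}\big]^a. \tag{11}
$$
*If $t\ge1$ and $0\le f\le\lambda$ is bounded, then*
$$
\big|\mathbb E_0[Sf(D)\mid\mathcal H_n]\big|\le C\,\mathbb E_e[\lambda(D\vee t^{-1/2})\mid\mathcal H_n]. \tag{12}
$$

*Proof.* By the posterior comparison, it suffices to take $e=0$. For $t=0$, (11) is the definition of $F$. For $t\ge1$, put $h_*=1/(4\sqrt t)$, and note that $(1-h^2)^{t/2}\ge3/4$ for $h\le2h_*$.

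The $\cosh$ factor in (10) is nondecreasing in $h$. Deleting it can only increase the probability of $\{D\le h\}$. That probability is thus at most $\frac43F(h)/F(2h_*)$. By (9), this proves (11) for $h\le2h_*$. For larger $h$ the bound is trivial.

For (12), assume $x\ge0$ by symmetry. The unnormalized numerator is at most
$$
\int\lambda(h)(1-h^2)^{t/2}\sinh(x\operatorname{artanh}h)\,dF(h).
$$
The $\sinh$ factor is convex and vanishes at zero. On $(0,h_*]$ it is therefore at most $(h/h_*)\cosh(x\operatorname{artanh}h_*)$. Since $h\lambda(h)=F(h)^{(1-\kappa)/\alpha}$ and $\alpha+1-\kappa\ge a$,
$$
\int_0^{h_*}\frac h{h_*}\lambda(h)\,dF(h)=\frac{\alpha\,\lambda(h_*)F(h_*)}{\alpha+1-\kappa}\le2\lambda(h_*)F(h_*)\le C\int_{h_*}^{2h_*}\lambda\,dF,
$$
where the last step uses (9). The part of the numerator on $(0,h_*]$ is thus at most a constant times the integral of $\lambda$ against (10) over $[h_*,2h_*]$. On $(h_*,1)$, use $\sinh\le\cosh$. After normalization we obtain the bound $C\,\mathbb E_0[\lambda(D)\mathbf 1\{D\ge h_*\}\mid\mathcal H_n]$, and (9) gives (12). $\square$

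The next lemma is the only place where the limit on rounds is used.

**Lemma 4 (Cost of reaching small margins).** *Run any $r$-round strategy for at most $n$ steps, and let $t$ be the number of votes on a given unit. For every $e\in\mathcal E$,*
$$
\mathbb E_e\big[\lambda(D\vee t^{-1/2})^2;\ t\ge1\big]\le C\,\mathbb E_et .
$$

*Proof.* For $k\ge0$, put $h_k=2^{-k/2}$, $\omega_k=\omega(h_k)$ and $y_k=2^k/\omega_k^2$. Then $\lambda(h_k)^2=\omega_k^2y_k^{a+c}$. By (9), the left side is at most
$$
C\sum_{k\ge0}\lambda(h_k)^2\,\mathbb P_e(t\ge2^k,\ D\le h_k). \tag{13}
$$

Number the votes on the unit $u=1,\dots,t$. Let $b(u)$ be the number already observed when the panel containing vote $u$ was ordered. Define
$$
b_k(u)=\max\{b(u)/\omega_k^2,\,1\},\qquad v_k(u)=\frac{u}{\omega_k^2\,b_k(u)^a}.
$$
Say that vote $u$ is *charged to $k$* if $y_k^c/2\le v_k(u)\le2y_k^c$. This is known when its panel is ordered.

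*Reaching $2^k$ votes forces charges to $k$.* Suppose $t\ge2^k$. Then $v_k(u)\ge y_k^c$ for some $u$. To see this, suppose otherwise. Let $t_j$ be the cumulative number of votes after panel $j$, divided by $\omega_k^2$, and put $t_0=1$. The last vote of panel $j$ gives $t_j<y_k^ct_{j-1}^a$. Hence
$$t_j<y_k^{c(1+a+\dots+a^{j-1})}\le y_k$$
for all $j\le r$, contradicting $t\ge2^k$.

Let $u_*$ be the first vote with $v_k(u_*)\ge y_k^c$. We have $v_k(1)\le y_k^c$, because $\omega_k^2y_k^c\ge2^{k(2c-1)}\ge1$. Also $v_k(u+1)\le2v_k(u)$, because $b_k$ is nondecreasing. Thus $v_k(u)\le2y_k^c$ for all $u\le u_*$. For $u_*/2\le u\le u_*$, monotonicity of $b_k$ gives $v_k(u)\ge v_k(u_*)/2$. All these votes are therefore charged to $k$, and
$$
\sum_{u_*/2\le u\le u_*}b_k(u)^{-a}\ge\frac{u_*}2\,b_k(u_*)^{-a}\ge\frac{\omega_k^2y_k^c}2 .
$$
It follows that
$$
\lambda(h_k)^2\,\mathbf 1\{t\ge2^k\}\le2\sum_{u\le t}\Big(\frac{y_k}{b_k(u)}\Big)^a\mathbf 1\{u\text{ is charged to }k\}.
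$$
Multiply by $\mathbf 1\{D\le h_k\}$, and condition each term on the history when its panel was ordered. By (11), the conditional probability of $D\le h_k$ is at most $C\{b_k(u)/y_k\}^a$. The $k$th term of (13) is thus at most $C$ times the expected number of votes charged to $k$.

*Each vote is charged a bounded number of times.* Directly from the definitions,
$$
\frac{v_k(u)}{y_k^c}=\begin{cases}u\,b(u)^{-a}\,2^{-kc}\,\omega_k^{2\kappa-2},&b(u)\ge1,\\[2pt] u\,2^{-kc}\,\omega_k^{2c-2},&b(u)=0.\end{cases}
$$
In case (II), increasing $k$ by one divides this ratio by $2^c\ge\sqrt2$. In case (I), we have $2^{-1/2}\omega_k\le\omega_{k+1}\le\omega_k$, so it divides the ratio by at least $2^{2c-1}=2^{\alpha-1}>1$. In both cases the ratio lies in $[\frac12,2]$ for at most $C$ values of $k$. Summing over $k$ proves the lemma. $\square$

**From cost to estimation error.** We use the van Trees inequality (Gill and Levit, 1995). Consider a regular model with scalar parameter $\vartheta$ and Fisher information $I(\vartheta)$. Let $w$ be a continuously differentiable prior density on a compact interval, vanishing at its endpoints. Then every estimator has Bayes mean squared error at least $(\int Iw+\int w'^2/w)^{-1}$.

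**Lemma 5.** *Let $T\ge1$ and $\bar h\in(0,1]$, and let $e_0\in\mathcal E$ vanish on $(0,\bar h]$. Put*
$$
\lambda_T(h)=\min\{\lambda(h),\sqrt T\}\,\mathbf 1\{h\le\bar h\},\qquad\Lambda_T=\int\lambda_T\,dF,
$$
*and $e_\vartheta=e_0+\vartheta\lambda_T$ for $|\vartheta|\le\vartheta_0=1/(2\sqrt T)$. Suppose an $r$-round strategy uses at most $T$ expected votes under each $e_\vartheta$. Then for some $\vartheta$,*
$$
\mathbb P_{e_\vartheta}\big(|\widehat\psi-\psi|\ge c_0\Lambda_T/\sqrt T\big)\ge c_0,
$$
*where $c_0>0$ depends only on $\alpha$.*

*Proof.* The likelihood ratio of $\mathcal H_n$ relative to $e\equiv0$ is
$$\prod\nolimits_i\{1+\mathbb E_0[S_ie_\vartheta(D_i)\mid\mathcal H_n]\}.$$
At most $n$ factors differ from one, and each is affine in $\vartheta$ with values in $[\frac12,\frac32]$. The model is therefore regular. Its score is $\sum_i\zeta_{i,n}$, where
$$
\zeta_{i,n}=\frac{\mathbb E_0[S_i\lambda_T(D_i)\mid\mathcal H_n]}{1+\mathbb E_0[S_ie_\vartheta(D_i)\mid\mathcal H_n]}=\mathbb E_{e_\vartheta}\Big[\frac{S_i\lambda_T(D_i)}{1+S_ie_\vartheta(D_i)}\,\Big|\,\mathcal H_n\Big].
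$$
These are bounded martingales in $n$ that start at zero. Only one moves at each step, so they are orthogonal. Let $t_i$ count the votes on unit $i$. By (12), Jensen's inequality and Lemma 4,
$$
I_n(\vartheta)=\sum_i\mathbb E_{e_\vartheta}\zeta_{i,n}^2\le C\sum_i\mathbb E_{e_\vartheta}t_i\le CT .
$$

Take $w\propto(\vartheta_0^2-\vartheta^2)^2$, for which $\int w'^2/w=10/\vartheta_0^2=40T$. The Bayes risk for $\vartheta$ given $\mathcal H_n$ is at least $c_1/T$, with $c_1=1/(C+40)$. The posterior means form a bounded martingale, so the same bound holds for the complete history.

The prevalence is affine in $\vartheta$ with slope $\Lambda_T/2$. Convert $\widehat\psi$ into an estimate of $\vartheta$, and project it onto $[-\vartheta_0,\vartheta_0]$. Its squared error is at most $1/T$ and has Bayes mean at least $c_1/T$. It is therefore at least $c_1/(2T)$ with prior-averaged probability at least $c_1/2$. Projection cannot increase the error, so the claim follows. $\square$

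**Proof of Proposition 2.** Use case (I), where $\kappa=\alpha$ and $\lambda=\omega/F$. For every $\bar h>0$, monotone convergence gives
$$
\lim_{T\to\infty}\Lambda_T=\int_0^{\bar h}\omega\,d\log F\ge\alpha\int_0^{\bar h}\frac{\omega(h)}h\,dh=\infty .
$$
Every $\mathbb P_e$ satisfies Assumption 3 with $L=\mathbb E\|X\|^2$. It also has $\psi\in[\frac14,\frac34]$ and $\beta_0=(\operatorname{logit}\psi,0,\dots,0)$. Let $\widehat\psi_N$ be the expit of the estimated intercept.

Suppose both properties in the proposition held for every $e\in\mathcal E$. Then $\mathcal E$ would be the union, over integers $M\ge1$, of the sets
$$
\mathcal E_M=\Big\{e:\ \mathbb E_eT_N\le MN\ \text{ and }\ \mathbb P_e\big(\sqrt N|\widehat\psi_N-\psi(e)|>M\big)\le c_0/2\ \text{ for all }N\ge M\Big\}.
$$
Give $\mathcal E$ the complete metric of $L^1(F)$. The likelihood formula in Lemma 5 and dominated convergence show that the law of $\mathcal H_n$ is continuous in $e$ in total variation. The map $\psi(e)$ is also continuous. Truncating the number of steps and the vote count, and then taking suprema, shows that both quantities defining $\mathcal E_M$ are lower semicontinuous. Each $\mathcal E_M$ is thus closed.

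By Baire's theorem, some $\mathcal E_M$ contains a ball, with center $e_*$ say. Choose $\bar h$ with $F(\bar h)$ smaller than its radius, and set $e_0=e_*\mathbf 1\{h>\bar h\}$. All the functions $e_\vartheta$ of Lemma 5 lie in this ball. Apply that lemma with $T=MN$. For large $N$ we have $c_0\Lambda_T/\sqrt M>M$, which contradicts the definition of $\mathcal E_M$. $\square$

## C Rates for Every Number of Rounds

We prove Proposition 3 and Claim 3. Constants depend only on $(\alpha,L)$. Write $\Lambda=1+\int_1^{\sqrt T}y^{-\nu_r}dy$, so that $1\le\Lambda\le\sqrt T$. For bounded $T$, reporting $1/2$ proves the upper bound, so we may take $T$ large in the constructions.

**The case $\alpha>\alpha_r$.** Let $r_0\le r$ be the smallest integer with $\alpha>\alpha_{r_0}$. Then $\nu_r\ge\nu_{r_0}>1$, so $\Lambda\asymp1$. Apply Lemma 2 with $X=1$, $r_0$ rounds, $\varepsilon=2/5$ and the default modulus. The average of $\lfloor T/C\rfloor$ labels is within budget and has risk $O(1/T)$.

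For the lower bound, take $D\equiv1$ and $\mathbb ES=\vartheta$. The martingales in Lemma 5 are then bounded by two, and vanish on units without votes. Hence $I_n\le4T$, and the same argument bounds the risk below by a constant times $1/T$.

**Lower bound for $\alpha\le\alpha_r$.** Apply Lemma 5 in case (II) with $\bar h=1$. Since $\alpha/\kappa=\nu_r$, we have $\Lambda_T=\mathbb E\min\{D^{-\kappa},\sqrt T\}=\Lambda$. The risk is at least $c_0^3\Lambda^2/T$.

**Upper bound for $\alpha\le\alpha_r$.** First let $r$ be finite, with $a,c,\kappa$ as in Appendix B. We construct level $k$, with final panel size $n=2^k$, so that
$$
\mathbb EU_k^2\le Cn^{-a},\qquad\mathbb E[\text{votes at level }k]\le Cn^c. \tag{14}
$$
For $r=1$ there is no screening and $c=1$, so (14) follows from Lemma 1 and (7).

For $r\ge2$, put $s_0=0$ and $s_j=a+\dots+a^j$. For $0\le j\le r$, define
$$
\ell_j=n^{s_j/s_r},\qquad z_j=2^{-(r-j)}\ell_j/16,\qquad n_j=\lceil2^{-3(r-j)/4}\ell_j\rceil .
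$$
Then $\ell_{j+1}=n^c\ell_j^a$, $n_r=n$, and $z_j$ increases from $z_0<1$. Use as screens the indices $1\le j<r$ with $z_j\ge1$. Over these indices, $\sum_jz_j\le n/16$ and $\sum_jz_j/n_j\le C$. Lemma 1 and $1+x\le e^x$ give $\mathbb E[U_k^2\mid\theta]\le Ce^{-nD^2/8}$, and (7) gives the first part of (14).

Suppose panel $j+1$ is in the schedule. It is reached with probability at most $Cz_j^{-a}$. This follows from Lemma 1 and (7) if $z_j\ge1$, and is trivial otherwise. Its size before rounding is at least one. Since $a<5/8$, its expected cost is at most
$$
Cn_{j+1}z_j^{-a}\le C\,2^{-(3/4-a)(r-j)}n^c\le C\,2^{-(r-j)/8}n^c .
$$
Summing over $j$ proves (14), uniformly in $r$.

Let $k_T$ be the largest integer with $2^{\kappa k_T}\le T$. Draw level $k$ with probability $q_k=2^{-k\kappa/2}/3$ for $1\le k\le k_T$, and return $A+U_k/q_k$. With the remaining probability, return $A$. By (14), both the expected cost and the second moment of this label are at most
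$$
C\sum_{k=0}^{k_T}2^{k(c-a)/2}\le C\Lambda .
$$
The last inequality compares the sum with the integral at the points $y=2^{k\kappa/2}$. By Lemma 1 and (7), the bias is at most
$$C2^{-ak_T}\le C\,2^{k_T(c-a)/2}/\sqrt T\le C\Lambda/\sqrt T.$$
The average of $\lfloor T/(C\Lambda)\rfloor$ independent labels is within budget and has risk at most $C\Lambda^2/T$. The constants do not depend on $r$, so letting $r\to\infty$ at fixed $T$ covers $r=\infty$. This proves Proposition 3. $\square$

**Proof of Claim 3.** For $1<\alpha<2$, the condition $s_r>1$ rearranges to $(\alpha/2)^{r+1}<\alpha-1$.

For $\alpha\le1$, we have $\nu_\infty=\alpha$ and $\alpha-\nu_r\asymp(\alpha/2)^r$. At least half of $\int_1^{\sqrt T}y^{-\alpha}dy$ comes from $y\ge T^{1/4}$. For $T\ge2$, (5) therefore gives
$$
C^{-1}T^{(\alpha-\nu_r)/2}\le\frac{\mathcal R_r(T)}{\mathcal R_\infty(T)}\le C\,T^{\alpha-\nu_r}.
$$
The ratio is bounded exactly when $(\alpha/2)^r\log T$ is bounded, which is (6). $\square$
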